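# Density estimates for linear processes with summable covariances: the exact tail condition for the classical rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bryk and Mielniczuk stated the rate $\mathcal O((\log n/nb_n)^{1/2}+b_n^2)$ for kernel density estimates of short-range dependent linear processes, and proved it for absolutely summable coefficients. We determine when summable covariances are enough. Fix an innovation law with mean zero, finite variance and a density with two bounded derivatives. The rate holds almost surely, for all such processes and all admissible bandwidths, if and only if $\mathbb E|\eta|^{10/3}I\{|\eta|\le y\}=\mathcal O((\log y)^{2/3})$. Otherwise it fails for an uncorrelated process, and also for an invertible process with summable covariances. We give the corresponding criterion for a whole scale of rates, and show that finite variance alone guarantees no rate.

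**Keywords:** Short-range dependence; Kernel density estimators; Linear process; Projection method; All-pass filters; Lower bounds

## 1. Introduction

The marginal density $f$ of a stationary sequence is commonly estimated from $X_1,\dots,X_n$ by
$$\hat f_n(x)=\frac1n\sum_{t=1}^nK_{b_n}(x-X_t),\qquad K_b(s)=b^{-1}K(s/b).$$
Throughout, $K$ is symmetric and Lipschitz, $\int K=1$ and $\int(1+s^2)|K(s)|\,ds<\infty$. The bandwidths are *admissible*, meaning that $b_n\to0$ and $nb_n/\log n\to\infty$. The data come from a linear process
$$X_t=\sum_{i=0}^\infty c_i\eta_{t-i},\qquad c_0=1,\quad\sum c_i^2<\infty,\tag{1}$$
where the $\eta_j$ are independent copies of a variable $\eta$ with mean zero, finite variance $\sigma^2$ and a Lipschitz density $f_1$.

As in Bryk and Mielniczuk [1], the process is called short-range dependent (SRD) if its covariances are absolutely summable. Its spectral density, which is proportional to $|c(e^{\mathrm i\omega})|^2$ with $c(z)=\sum c_iz^i$, is then bounded. We call the process *invertible* if $\eta_t$ lies in the closed linear span of $X_s$, $s\le t$. Equivalently, $c(z)$ is an outer function.

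The abstract of ref. [1] announces the rate
$$\mathcal O\big((\log n/nb_n)^{1/2}+b_n^2\big)\tag{2}$$
for SRD data. Theorem 3(a) there proves it almost surely when $f_1$ is smooth, $\mathbb E|\eta|^p<\infty$ for some $p>2$, and $\sum|c_i|<\infty$. The last assumption is stronger than SRD. It is also the short-memory assumption for linear processes in refs [2,3]. We ask how far it can be relaxed to a condition on covariances.

The answer depends on the tails of $\eta$, and we find it exactly. For instance, with Student innovations having $\nu>2$ degrees of freedom, rate (2) holds for all SRD processes precisely when $\nu>10/3$. The theorems of ref. [1] are not contradicted, since our examples have non-summable coefficients.

The obstruction is as follows. A filter with summable covariances can spread one innovation of size $y$ over about $y^2$ observations. This moves $n\hat f_n(x)$ by a multiple of $y^2f''(x)$, although the kernel is bounded. The estimate then becomes nearly as sensitive to outliers as the sample variance.

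The closest earlier work known to us is the following. Surgailis [4] discovered that single large innovations can dominate sums of bounded functions of a finite-variance moving average. He obtained stable limits for long-memory coefficients $c_i\sim i^{-\beta}$ and power tails. We use the same mechanism, but for arbitrary tails and for processes with summable or zero correlations. Djellout, Guillin and Wu [5] studied smooth functionals of moving averages under spectral conditions, assuming a logarithmic Sobolev inequality for $\eta$. Bounding a gradient by the operator norm of the filter, as in equation (9) below, appears in their work. Uncorrelated linear processes of finite ARMA order are the all-pass models of ref. [6]. Their coefficients are summable, so they do not show the effect.

## 2. Projection method

Let $\mathcal F_t=\sigma(\eta_j:j\le t)$ and $\mathcal P_jU=\mathbb E(U|\mathcal F_j)-\mathbb E(U|\mathcal F_{j-1})$. For $m\ge1$, put $Y_t=\sum_{i\ge m}c_i\eta_{t-i}$ and let $f_m$ be the density of $X_t-Y_t$. Then
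$$\hat f_n(x)-\mathbb E\hat f_n(x)=M_n(x)+n^{-1}K_{b_n}\star H_n(x),\tag{3}$$
where
$$M_n(x)=\frac1n\sum_{i=0}^{m-1}\sum_{t=1}^n\mathcal P_{t-i}K_{b_n}(x-X_t),\qquad H_n(x)=\sum_{t=1}^n\{f_m(x-Y_t)-f(x)\}.$$
For $m=1$ this is the decomposition used in refs [1,2].

If only finitely many $c_i$ are nonzero, we choose $m$ so that $Y_t=0$, and then $H_n=0$. Otherwise we choose $m$ so that eight of $c_0,\dots,c_{m-1}$ are nonzero. For large $|u|$ and $R=|u|^{1/3}$,
$$|\mathbb Ee^{\mathrm iu\eta}|\le\tfrac12\int|f_1(s+\pi/u)-f_1(s)|\,ds\le C(R/|u|+R^{-2})=2C|u|^{-2/3}.$$
Here and below, $C$ denotes a constant that may change from line to line. By Fourier inversion, $f_m$ and its first three derivatives are continuous, bounded and square integrable, and $f$ is infinitely differentiable.

Let $\mathcal H$ be the Sobolev space with norm $\|h\|^2=\int_{\mathbb R}(h^2+h'^2)$, so that $\sup|h|\le\|h\|$. The map $g(u)=f_m(\cdot-u)$ from $\mathbb R$ to $\mathcal H$ has two bounded continuous derivatives, and
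$$H_n=\sum_{t=1}^n\sum_{i\ge m}\mathcal P_{t-i}g(Y_t).$$
The projection at lag $i$ is in general of order $|c_i|$, which is why summable coefficients are usually assumed. We first remove its linear part:
$$\mathcal P_{t-i}g(Y_t)=c_i\eta_{t-i}\mathbb E(g'(Y_t)|\mathcal F_{t-i-1})+D_{t,i}.\tag{4}$$
Both terms are $\mathcal F_{t-i}$-measurable and have conditional mean zero given $\mathcal F_{t-i-1}$.

Section 2 of ref. [1] compares two ways of summing projections, by innovation and by lag. We need both. Summing the linear parts by innovation brings in the spectral density. The remainders are of order $c_i^2$ and can be summed by lag.

## 3. Rates of almost sure convergence of kernel density estimates

Theorem 1 settles the question for rate (2). It follows from the dichotomy in Theorem 2. Theorem 3 treats innovations with only two moments.

**THEOREM 1** *Assume that $f_1$ has two bounded derivatives, and consider the condition*
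$$\mathbb E|\eta|^{10/3}I\{|\eta|\le y\}=\mathcal O((\log y)^{2/3}),\qquad y\to\infty.\tag{5}$$

*(a) If (5) holds, then every process (1) with bounded spectral density, in particular every SRD process, satisfies*
$$\sup_{x\in\mathbb R}|\hat f_n(x)-f(x)|=\mathcal O\big((\log n/nb_n)^{1/2}+b_n^2\big)\quad\text{a.s.}$$

*(b) If (5) fails, there are an uncorrelated process and an invertible SRD process, both of form (1) with the given innovations, with the following property. The density $f$ is infinitely differentiable and, for $b_n=(\log n/n)^{1/5}$ and every $x$ with $f''(x)\ne0$,*
$$\limsup_{n\to\infty}\frac{|\hat f_n(x)-f(x)|}{(\log n/nb_n)^{1/2}+b_n^2}=\infty\quad\text{a.s.}$$

**THEOREM 2** *Let $2<p<4$, $\kappa\ge0$ and $\rho_n=n^{2/p-1}(\log n)^{2\kappa/p}$. Consider the condition*
$$\mathbb E|\eta|^pI\{y<|\eta|\le y^2\}=\mathcal O((\log y)^\kappa),\qquad y\to\infty.\tag{6}$$

*(a) If (6) holds, then every process (1) with bounded spectral density satisfies*
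$$\sup_{x\in\mathbb R}|\hat f_n(x)-\mathbb E\hat f_n(x)|=\mathcal O\big((\log n/nb_n)^{1/2}\big)+o(\rho_n)\quad\text{a.s.}$$

*(b) If (6) fails, there are an uncorrelated process and an invertible SRD process, both of form (1) with the given innovations and infinitely differentiable $f$, such that*
$$\limsup_{n\to\infty}\rho_n^{-1}|\hat f_n(x)-\mathbb E\hat f_n(x)|=\infty\quad\text{a.s.}$$
*whenever $f''(x)\ne0$ and $(\log n/nb_n)^{1/2}=\mathcal O(\rho_n)$. The processes do not depend on $K$, $(b_n)$ or $x$.*

For example, let $b_n=n^{-a}$ with $0<a<1$. The centred estimate has the almost sure rate $(\log n/nb_n)^{1/2}$ for all SRD processes exactly when (6) holds with $p=4/(1+a)$ and $\kappa=1/(1+a)$. Even for $\kappa=0$, condition (6) is strictly weaker than $\mathbb E|\eta|^p<\infty$.

**THEOREM 3** *Fix admissible bandwidths and any positive sequence $\rho_n\to0$. There is a centred innovation law with finite variance, whose density has bounded derivatives of all orders, with the following property. For some uncorrelated process (1), and for some invertible SRD process (1), $\limsup\rho_n^{-1}|\hat f_n(x)-f(x)|=\infty$ a.s. whenever $f''(x)\ne0$.*

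Thus no rate can be added to the strong consistency in Theorem 1(b) of ref. [1], even for white noise.

The spectral density of our invertible examples vanishes at the origin. Some zero is unavoidable: an invertible SRD process with strictly positive spectral density has $\sum|c_i|<\infty$ by the Wiener–Lévy theorem [7].

## 4. Proofs

We use five lemmas. The first two give the upper bounds. Put $\psi(z)=\min(z^2,|z|)$.

**LEMMA 1** *For every process (1), $\sup_x|M_n(x)|=\mathcal O((\log n/nb_n)^{1/2})$ a.s.*

**LEMMA 2** *Under the assumptions of Theorem 2(a), $\sup_x|H_n(x)|=o(n\rho_n)$ a.s.*

In the remaining lemmas, $(a_n)$ is a sequence with $a_n\ge\sqrt n$ and $a_{2n}=\mathcal O(a_n)$. We define
$$\mu(\lambda,y)=\sum_{j\ge\lambda y^2}\mathbb P(\lambda a_j<\eta^2\le y^2)$$
and assume that
$$\limsup_{y\to\infty}\mu(\lambda,y)=\infty\quad\text{for every }\lambda\ge1.\tag{7}$$
The set $\mathcal Y_\lambda=\{y\ge\lambda^4:\mu(\lambda,y)\ge\lambda\}$ is then unbounded.

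We next describe filters that contain a long block of small coefficients. Let $U_k$ be the set of real power series $P(z)=\sum P_iz^i$ for which there exist $\lambda\ge k$, $y\in\mathcal Y_\lambda$ and a real sequence $(d_i)$ supported in $[k,\lambda y^2]$ such that
$$\max_i|d_i|\le\frac1{ky},\qquad w:=\sum_id_i^2\ge\frac k\lambda,\qquad\sum_{i\le y^4}\psi\big((P_i-d_i)\sqrt y\big)<\frac{wy}k.\tag{8}$$
The set $U_k$ is open for coefficientwise convergence.

**LEMMA 3** *Let $P\in\bigcap_kU_k$ be bounded and analytic in the unit disc, with $P_0\ne0$, and put $c_i=P_i/P_0$. Then infinitely many $c_i$ are nonzero, and $\limsup|K_{b_n}\star H_n(x)|/a_n=\infty$ a.s. whenever $f''(x)\ne0$.*

Functions on the unit circle are regarded as functions of $\omega\in[-\pi,\pi]$. Their norms $\|\cdot\|_r$ refer to normalized Lebesgue measure. Write
$$\|u\|_A=\sum_{h\in\mathbb Z}|\hat u(h)|,\qquad\Pi u=\hat u(0)+2\sum_{h>0}\hat u(h)z^h,\qquad O[s]=\exp(\tfrac12\Pi\log s).$$
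Thus $O[s]$ is the outer function with squared modulus $s$. Its coefficients are real when $s$ is even.

**LEMMA 4** *Let $P\not\equiv0$ be bounded and analytic in the disc, with real coefficients. Let $k\ge1$, $0<\gamma<1$ and $\varepsilon_0>0$. There is an even Lipschitz function $v$, supported in $[-\gamma,\gamma]$, such that $0\le v\le\varepsilon_0$ and $P\,O[e^{-v}]\in U_k$.*

**LEMMA 5** *The set $\bigcap_kU_k$ contains an inner function with $P_0\ne0$. It also contains an outer function $O[s]$ with $\|s\|_A<\infty$.*

*Proof of Theorem 2.* Part (a) follows from equation (3) and Lemmas 1 and 2.

For (b), take $a_n=\max(n\rho_n,\sqrt n)$ and fix $r\in(2/p,1)$. Any interval $(u,u^2]$ is covered by a bounded number of intervals $(y^r,y]$ with $u\le y\le u^2$. Since (6) fails,
$$\limsup_{y\to\infty}(\log y)^{-\kappa}\,\mathbb E|\eta|^pI\{y^r<|\eta|\le y\}=\infty.$$
Fix $\lambda$. If $y$ is large and $y^r<|u|\le y$, at least $\theta_\lambda|u|^p(\log y)^{-\kappa}$ integers $j$ satisfy $\lambda a_j<u^2$, where $\theta_\lambda>0$. As $rp>2$, at least half of them exceed $\lambda y^2$. Integrating over the law of $\eta$ gives (7).

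Let $P$ be either function from Lemma 5, and put $c=P/P_0$. The inner function gives a constant spectral density, hence an uncorrelated process. The outer function gives an invertible SRD process. Equation (3) and Lemmas 1 and 3 complete the proof. ■

*Proof of Theorem 1.* Take $p=10/3$ and $\kappa=2/3$, so that $\rho_n=(\log n/n)^{2/5}$. Condition (5) implies (6). The converse follows by summing over the intervals $(2^{2^l},2^{2^{l+1}}]$. The bias is $\mathcal O(b_n^2)$ uniformly in $x$. Finally, $(\log n/nb_n)^{1/2}+b_n^2$ is always at least $\rho_n$, and equals $2\rho_n$ for the bandwidth in (b). Now apply Theorem 2. ■

*Proof of Theorem 3.* By enlarging $\rho_n$, we may assume that it decreases to zero and exceeds $n^{-1/2}+(\log n/nb_n)^{1/2}+b_n^2$. Put $a_n=n\rho_n=o(n)$. Choose increasing $y_k\ge k+2$ such that $ka_j<(y_k-2)^2$ for all $j\le k^4y_k^2$.

Let $V$ be symmetric, with $|V|=y_k-1$ with probability $(ky_k)^{-2}$ and $V=0$ otherwise. Let $\eta$ be $V$ plus an independent standard normal variable. Its variance is finite, and for large $k$,
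$$\mu(\lambda,y_k)\ge(k^4-\lambda-1)y_k^2\cdot\tfrac12(ky_k)^{-2}\to\infty.$$
So (7) holds, and we conclude as in Theorem 2(b). The bias is $\mathcal O(\rho_n)$. ■

*Proof of Lemma 1.* We follow the argument of ref. [1]. For fixed $i<m$ and $x$, the martingale differences $\mathcal P_{t-i}K_{b_n}(x-X_t)$ are bounded by $C/b_n$. Their conditional variances are at most $b_n^{-1}\sup f_1\int K^2$. Freedman's inequality [8] gives, for a large constant $C_1$ and all large $n$,
$$\sup_x\mathbb P\big(|M_n(x)|>C_1(\log n/nb_n)^{1/2}\big)\le n^{-7}.$$
The function $M_n$ has Lipschitz constant $\mathcal O(n^2)$. A grid of mesh $n^{-3}$ and the Borel–Cantelli lemma therefore settle the range $|x|\le2n^2$.

The assumptions on $K$ imply $|K(s)|\le C/|s|$. Hence
$$\mathbb E\sup_{|x|>2n^2}|M_n(x)|\le Cn^{-2}+Cb_n^{-1}\mathbb P(|X_1|>n^2)=\mathcal O(n^{-2}),$$
so this supremum is $\mathcal O(n^{-1/2})$ a.s. ■

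*Proof of Lemma 2.* We may assume that infinitely many $c_i$ are nonzero. Let $L_n$ be the sum of the linear parts in equation (4) over $1\le t\le n$ and $i\ge m$. The sequence $\tilde c_i=c_iI\{i\ge m\}$ has a bounded transfer function. Orthogonality, Jensen's inequality and Parseval's identity give
$$\mathbb E\|L_n\|^2\le\sigma^2\,\mathbb E\sum_j\Big\|\sum_{t=1}^n\tilde c_{t-j}g'(Y_t)\Big\|^2\le C\sum_{t=1}^n\mathbb E\|g'(Y_t)\|^2\le Cn.\tag{9}$$
Since $(L_n)$ has stationary increments, dyadic chaining yields $\mathbb E\max_{l\le n}\|L_l\|^2\le Cn\log^2n$.

To bound $D_{t,i}$, put
$$G(u)=\mathbb Eg\Big(u+\sum_{m\le l<i}c_l\eta_l\Big),\qquad W=\sum_{l>i}c_l\eta_{t-l},\qquad r(z)=G(W+z)-G(W)-zG'(W).$$
If $\mathbb E'$ integrates an independent copy $\eta'$ of $\eta$, then
$$D_{t,i}=r(c_i\eta_{t-i})-\mathbb E'r(c_i\eta')-c_i\eta_{t-i}\,\mathbb E'\{G'(W+c_i\eta')-G'(W)\}.$$
Now $\|r(z)\|\le C\psi(z)$ and $\|G'(W+z)-G'(W)\|\le C\min(1,|z|)$. Therefore
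$$\|D_{t,i}\|\le C|c_i|^q(1+|\eta_{t-i}|^q)\quad\text{for every }q\in[1,2].\tag{10}$$

Fix $q\in(1,p/2)$. By (6), $\mathbb E|\eta|^{2q}<\infty$. Put $B=1/(2q-2)$, choose $0<\delta<2/p-1/2$, and write $a_n=n\rho_n$. For $n=2^k$, divide the lags $i\ge m$ into three classes:
$$I_1:\ |c_i|>n^{-\delta},\qquad I_2:\ n^{-B}<|c_i|\le n^{-\delta},\qquad I_3:\ |c_i|\le n^{-B}.$$
For $h=1,2,3$, let $R_h=\max_{l\le n}\|\sum_{t=1}^l\sum_{i\in I_h}D_{t,i}\|$.

For $I_1$, use (10) with exponent 1 and Doob's inequality at each lag. This gives
$$(\mathbb ER_1^2)^{1/2}\le C\sqrt n\sum_{I_1}|c_i|\le Cn^{1/2+\delta}.$$
For $I_3$, orthogonality in $i$ gives $\mathbb E\|\sum_{I_3}D_{t,i}\|^2\le C\sum_{I_3}|c_i|^{2q}\le C/n$, whence $\mathbb ER_3^2\le Cn$. By the Borel–Cantelli lemma, $R_1$, $R_3$ and $\max_{l\le n}\|L_l\|$ are $o(a_n)$ a.s. along $n=2^k$.

For $I_2$, put $w_k=\sum_{I_2}c_i^2$ and $\xi=1+\eta^2$. Split $D_{t,i}$ according to whether $1+\eta_{t-i}^2\le a_n$, and centre both parts conditionally on $\mathcal F_{t-i-1}$. Use (10) with exponent 2. By Doob's inequality at each lag, the maximal sum of the first parts has $\mathcal L^2$-norm at most $Cw_k(n\mathbb E\xi^2I\{\xi\le a_n\})^{1/2}$. That of the second parts has mean at most $Cw_kn\mathbb E\xi I\{\xi>a_n\}$. Since $w_k$ is bounded,
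$$\mathbb P(R_2>\varepsilon a_n)\le C_\varepsilon w_ku_k,\qquad u_k=2^k\,\mathbb E\psi(\xi/a_{2^k}).$$

A given lag belongs to $I_2$ only for $k$ in a range $l\le k\le Al$, where $A=B/\delta$. So $\sum_kw_ku_k\le C\sum_ic_i^2<\infty$, provided that
$$\sup_{l\ge1}\sum_{l\le k\le Al}u_k<\infty.\tag{11}$$
To prove (11), let $\alpha=2/p-1/2$, $\beta=A/(q-1)$ and $Z_l=\sum_{l\le k\le Al}2^k\psi(\xi/a_{2^k})$. There are three ranges of $\xi$.

- If $\xi\le2^{\alpha l}$, then $\psi(z)\le z^2$ gives $Z_l\le C$.
- If $\xi>2^{\beta l}$, then $\psi(z)\le|z|$ gives $Z_l\le C2^{Al}\xi\le C\xi^q$, which is integrable.
- In between, summing two geometric series gives $Z_l\le Cl^{-\kappa}\xi^{p/2}$. A bounded number of applications of (6) shows that $\mathbb E\xi^{p/2}I\{2^{\alpha l}<\xi\le2^{\beta l}\}\le Cl^\kappa$.

This proves (11). Hence $\max_{l\le2^k}\|H_l\|=o(a_{2^k})$ a.s., and the lemma follows. ■

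*Proof of Lemma 3.* If $P$ were a polynomial, the last sum in (8) would be at least $wy$ for large $k$. So infinitely many coefficients are nonzero.

Put $g_n(u)=K_{b_n}\star f_m(x-u)$. Its first three derivatives are bounded uniformly in $n$. Let
$$T_n=K_{b_n}\star H_n(x)=\sum_{t=1}^n\{g_n(Y_t)-\mathbb Eg_n(Y_t)\},\qquad S=\sup_n|T_n|/a_n.$$
Changing finitely many innovations changes $T_n$ by $\mathcal O(\sqrt n)$. By Kolmogorov's zero–one law, it is enough to derive a contradiction from $S<\infty$ a.s. We use size biasing to insert one large innovation. This barely changes the law of the sequence, but it changes $T_n$ a great deal.

For each $k$, take $\lambda,y,d,w$ as in (8). All limits below are as $k\to\infty$. For $j\ge\lambda y^2$, let $A_j=\{u:\lambda a_j<u^2\le y^2\}$. This set is empty when $j>y^4$. Write $\mu=\mu(\lambda,y)\ge k$. Independently of the innovations, choose $(J,\zeta)$ with
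$$\mathbb P(J=j,\ \zeta\in E)=\mu^{-1}\mathbb P(\eta\in A_j\cap E).$$
Replace $\eta_J$ by $\zeta$, and denote the resulting values of $T_n$ and $S$ by $T_n^*$ and $S^*$. The centring constants are unchanged.

The law of the modified sequence has density $\mu^{-1}\sum_jI\{\eta_j\in A_j\}$ with respect to the original law. This density has variance at most $1/\mu$, so the total variation distance tends to zero. Hence $S^*=\mathcal O_P(1)$ and, with $n=2J$,
$$|T_n^*-T_n|\le(S+S^*)a_{2J}=\mathcal O_P(1)\,a_J.\tag{12}$$

Put $\Delta=(\zeta-\eta_J)/P_0$. We have $\zeta^2>\lambda a_J\ge\lambda^{3/2}y$, while $\eta_J$ has the law of $\eta$. So, with probability tending to one,
$$\sqrt y\le|\Delta|\le\frac{2y}{|P_0|},\qquad w\Delta^2\ge\frac{ka_J}{4P_0^2}.\tag{13}$$
We work on this event. With $r_n(u,z)=g_n(u+z)-g_n(u)-zg_n'(u)$,
$$T_n^*-T_n=\Delta\sum_{i=m}^JP_ig_n'(Y_{J+i})+\sum_{i=m}^Jr_n(Y_{J+i},P_i\Delta).\tag{14}$$

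Given $J$, the sequence $(g_n'(Y_t))_t$ is bounded and stationary. By its spectral representation, the first sum has conditional second moment at most
$$C\sup_{|z|=1}\Big|\sum_{i=m}^JP_iz^i\Big|^2\le C\log^2y.$$
Here we used the boundedness of $P$ and the logarithmic growth of the Lebesgue constants. Since $w|\Delta|\ge k\sqrt y/\lambda\ge ky^{1/4}$, the first term of (14) is $o_P(1)w\Delta^2$.

For $|z'|\le1$, Taylor's formula and the bound $|\partial_zr_n(u,z)|\le C\min(1,|z|)$ give
$$\big|r_n(u,z)-\tfrac12z'^2g_n''(u)\big|\le C\big\{|z'|^3+\psi(z-z')+|z'|\psi(z-z')^{1/2}\big\}.$$
Apply this with $z=P_i\Delta$ and $z'=d_i\Delta=\mathcal O(1/k)$. The ratio $\psi(z)/z^2$ is nonincreasing in $|z|$, so (8) and (13) give $\sum_{i\le J}\psi((P_i-d_i)\Delta)\le w\Delta^2/k$. For $k\ge m$, the support of $d$ lies in $[m,J]$. By the Cauchy–Schwarz inequality, the second term of (14) equals
$$\tfrac12\Delta^2\sum_id_i^2g_n''(Y_{J+i})+\mathcal O(k^{-1/2})w\Delta^2.$$

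The functions $g_n''$ converge uniformly to $f_m''(x-\cdot)$. The stationary sequence $f_m''(x-Y_t)$ is bounded, is independent of $J$ and has mean $f''(x)$. Its covariances tend to zero, because the shift of an i.i.d. sequence is mixing. The weights $d_i^2/w$ sum to one, and their maximum tends to zero. Chebyshev's inequality therefore gives
$$T_n^*-T_n=\{\tfrac12f''(x)+o_P(1)\}\,w\Delta^2.$$
In view of (13), this contradicts (12). ■

In the last two proofs, $\tau_\gamma$ is the even $2\pi$-periodic function equal to 1 on $[0,\gamma]$, equal to 0 on $[2\gamma,\pi]$, and linear in between. It is twice one triangular function minus another, so $\|\tau_\gamma\|_A\le3$.

*Proof of Lemma 4.* Put $\chi=\tau_{\gamma/2}$ and $\beta=\|P\chi\|_2/8>0$. Fix $0<\varepsilon\le\min(1,\beta,\varepsilon_0/4)$ so small that
$$8k(\|P\|_\infty+2)^2\varepsilon^2\le\beta^2.\tag{15}$$
Let $Q=P\exp(-\varepsilon\Pi\chi)$, so that $e^{-1}|P|\le|Q|\le|P|$ on the circle. Choose a trigonometric polynomial $G$ with real coefficients such that $\|G-Q\chi\|_2\le\varepsilon$. Set
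$$\Gamma=k\max(1,\|G\|_A),\qquad\lambda=\max\{5\Gamma^2,\ k/(\varepsilon\beta)^2\}.$$
Let $y\to\infty$ through $\mathcal Y_\lambda$, and let $L$ be the power of two in $[\Gamma^2y^2,2\Gamma^2y^2)$.

The Rudin–Shapiro construction [9] gives two polynomials of degree $L-1$, with coefficients $\pm1$, whose squared moduli sum to $2L$ on the circle. Multiply both by $z^L/\sqrt{2L}$. The resulting polynomials are bounded by 1, and one of them, say $\theta$, satisfies
$$\|Q\chi\theta\|_2\ge\|Q\chi\|_2/\sqrt2\ge2\beta.$$
Define $v=2\varepsilon\chi(1+\operatorname{Re}\theta)$, and let $d$ be the coefficient sequence of $-\varepsilon G\theta$. For large $y$, the sequence $d$ is supported in $[k,\lambda y^2]$, and
$$|d_i|\le\frac{\|G\|_A}{\sqrt{2L}}\le\frac1{ky},\qquad w\ge\varepsilon^2\beta^2\ge\frac k\lambda.$$

It remains to check the last inequality in (8). If $u$ is a trigonometric polynomial of degree less than $L$, then $\Pi(u\operatorname{Re}\theta)=u\theta$. Approximating $\chi$ in $\mathcal L^2$, we get $\|\Pi(\chi\operatorname{Re}\theta)-\chi\theta\|_2\to0$. Both functions have real part in $[-1,1]$, and the exponential is Lipschitz on that strip. Also $|e^z-1-z|\le|z|^2$ for $|z|\le1$. Consequently, for large $y$,
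$$\tilde P:=P\,O[e^{-v}]=Q\exp\{-\varepsilon\Pi(\chi\operatorname{Re}\theta)\}=Q-\varepsilon G\theta+R,\qquad\|R\|_2\le(\|P\|_\infty+2)\varepsilon^2.$$

The square-summable sequence $(Q_i)$ does not depend on $y$. By dominated convergence, $\sum\psi(Q_i\sqrt y)=o(y)$. Using $\psi(a+b)\le4\psi(a)+4\psi(b)$ and (15), we obtain
$$\sum_i\psi\big((\tilde P_i-d_i)\sqrt y\big)\le o(y)+\frac{\varepsilon^2\beta^2y}{2k}<\frac{wy}k$$
for large $y$. Thus $\tilde P\in U_k$. ■

*Proof of Lemma 5.* We apply Baire's theorem in two spaces.

*Inner functions.* The inner functions with real coefficients form a complete metric space under $\|\cdot\|_2$, and $U_k$ is relatively open in it. To prove density, take such a function $P$ and the function $v$ from Lemma 4.

We use Carathéodory's approximation theorem [10] in the following explicit form. Since $|O[e^{-v}]|\le1$, slightly contracted Fejér means give real polynomials $q$, with $\|q\|_\infty<1$, that converge coefficientwise to $O[e^{-v}]$. For $N>\deg q$, the function
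$$\Theta(z)=\frac{q(z)+z^N}{1+z^Nq(1/z)}$$
is inner, and it tends coefficientwise to $q$ as $N\to\infty$. Since $U_k$ is open, we can arrange that $P\Theta\in U_k$ and
$$\|P\Theta-P\|_2^2=2-2\Theta(0)\le2\varepsilon_0.$$
So every $U_k$ is dense, and hence so is their intersection. An element of the intersection close to the constant 1 has $P_0\ne0$.

*Outer functions.* Let $\mathcal S$ consist of the even continuous functions $s\ge0$ with $\|s\|_A<\infty$, $\log s\in\mathcal L^1$ and $s(0)=0$. It contains $|1-e^{\mathrm i\omega}|^2$, and it is complete under the metric
$$\|s-\tilde s\|_A+\|\log s-\log\tilde s\|_1.$$
Each coefficient of $O[s]$ depends continuously on $s$. So $\{s:O[s]\in U_k\}$ is open, and it remains to show that it is dense.

Fix $s\in\mathcal S$ and $\varepsilon_0>0$. We shall use the inequality $\|u\|_A\le\|u\|_2+2\|u'\|_2$, valid for Lipschitz $u$. First, $\|s\tau_\gamma\|_A\to0$ as $\gamma\to0$. For trigonometric polynomials vanishing at 0, this classical fact follows from the inequality. The general case follows by approximation, since $\|\tau_\gamma\|_A\le3$.

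Choose $\gamma$ with $\|s\tau_\gamma\|_A\le\varepsilon_0$, and take $v$ from Lemma 4 for $P=O[s]$. We cannot use $se^{-v}$ itself, since its $A$-norm may be large. Instead, we imitate $e^{-v}$ by narrow, regularly spaced notches:
$$\Phi(\omega)=1-\tau_\gamma(\omega)\tau_{\pi\delta}(N\omega)+e_\delta(\omega),\qquad e_\delta=\exp(-v/\delta-\delta^{-1/2}).$$
Here $\delta>0$ is small and $N$ is a positive integer. Then $s\Phi\in\mathcal S$, and $\|e_\delta\|_A\to0$ as $\delta\to0$ by the inequality above. Since $\|\tau_{\pi\delta}(N\cdot)\|_A\le3$, for small $\delta$ and every $N$ we have
$$\|s\Phi-s\|_A\le4\varepsilon_0.\tag{16}$$

Write $\log\Phi(\omega)=\ell(\omega,N\omega)$, where
$$\ell(\omega,u)=\log\{1-\tau_\gamma(\omega)\tau_{\pi\delta}(u)+e_\delta(\omega)\}.$$
This function is continuous, hence a uniform limit of trigonometric polynomials. So, as $N\to\infty$, the Fourier coefficients of $\log\Phi$ converge to those of $\bar\ell(\omega)=(2\pi)^{-1}\int_{-\pi}^{\pi}\ell(\omega,u)\,du$.

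We claim that $\bar\ell=-v+\mathcal O(\sqrt\delta)$ uniformly. The range $|u|>2\pi\delta$ contributes at most $e^{-1/\sqrt\delta}$. For the remaining $u$ there are two cases.

- If $|\omega|\le\gamma$, the range $|u|\le\pi\delta$ contributes exactly $-v(\omega)-\sqrt\delta$. On the two sloping parts, $\log(1-\tau_{\pi\delta}(u))\le\ell\le\log2$, so they contribute $\mathcal O(\delta)$.
- If $|\omega|>\gamma$, then $v(\omega)=0$ and $|\ell|\le\delta^{-1/2}$. The contribution is $\mathcal O(\sqrt\delta)$.

This proves the claim. Therefore $O[\Phi]\to O[e^{-v}]$ coefficientwise when first $N\to\infty$ and then $\delta\to0$. Moreover, $\log\Phi\le e^{-1/\sqrt\delta}$, and the mean of $\log\Phi$ approaches $-\|v\|_1\ge-\varepsilon_0$. For suitable $\delta$ and $N$, we thus have
$$O[s\Phi]=O[s]\,O[\Phi]\in U_k,\qquad\|\log\Phi\|_1\le2\varepsilon_0.$$
Together with (16), this proves density. Baire's theorem completes the proof. ■
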